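\documentclass[11pt,fleqn]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\def\bh{\boldsymbol{h}}
\def\bl{\boldsymbol{l}}
\def\bg{\boldsymbol{g}}
\def\bu{\boldsymbol{u}}
\def\bv{\boldsymbol{v}}
\def\bw{\boldsymbol{w}}
\def\bx{\boldsymbol{x}}
\def\by{\boldsymbol{y}}
\def\bnu{\boldsymbol{\nu}}
\def\btheta{\boldsymbol{\theta}}
\def\bzero{\mathbf{0}}
\def\btwo{\mathbf{2}}
\DeclareMathOperator{\cp}{cp}

\title{Geometric means of subinvariant vectors and their application to decay rate bounds for multi-dimensional QBD processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
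We give a short proof of Ozawa's lower bounds for the stationary probabilities of a positive recurrent multi-dimensional QBD process in the coordinate directions, under his irreducibility assumptions. The proof rests on one lemma, obtained by taking geometric means of the shifts of a subinvariant vector. It needs no rate matrix, G-matrix or Wiener--Hopf factorization. The same lemma gives the convergence parameter of an irreducible nonnegative homogeneous block tri-diagonal matrix with countably many phases.

\smallskip
{\it Keywords}: Nonnegative matrix, subinvariant vector, geometric mean, convergence parameter, quasi-birth-and-death process, asymptotic decay rate
\end{abstract}

%
%
\section{Introduction} \label{sec:intro}

The purpose of this paper is to derive bounds for the tails of a multi-dimensional quasi-birth-and-death (QBD) process directly from its stationary equation. A $d$-dimensional QBD process is a skip-free reflecting random walk on $\mathbb{Z}_+^d$ modulated by a phase in a finite set. Such processes describe networks of queues with Markovian arrivals and services.

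Take the $k$-th coordinate as the level and put the other coordinates into the phase. Away from level zero, the transition matrix is then made of three blocks $A_{-1}$, $A_0$ and $A_1$ of countable dimension, and the stationary distribution $\bnu=(\bnu_n)$ satisfies
\begin{equation}
\bnu_{n-1}A_1+\bnu_nA_0+\bnu_{n+1}A_{-1}=\bnu_n,\quad n\ge 2.
\label{eq:balance}
\end{equation}
Its decay is studied through the matrix function
\begin{equation}
A_*(\theta)=e^{-\theta}A_{-1}+A_0+e^{\theta}A_1.
\label{eq:As}
\end{equation}
Transforming all the coordinates in a set $\beta$ in this way gives a matrix $P_*^\beta(\btheta(\beta))$. Let $\bar\Gamma^\beta$ be the set of $\btheta\in\mathbb{R}^d$ at which its convergence parameter is at least one. Assuming that the process is irreducible and positive recurrent and that certain truncated matrices are irreducible, Ozawa \cite[Theorem 3.1]{Ozawa16} obtained
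\begin{equation}
\liminf_{n\to\infty}\frac1n\log\nu_n(i)\ge-\sup\{\theta(k);\ \btheta\in\bar\Gamma^\beta\}
\label{eq:intro_bound}
\end{equation}
for every phase $i$ and every $\beta$ containing $k$.

His proof belongs to the matrix analytic approach used in \cite{He09,Miyazawa09,Ozawa13}. It constructs matrices $R$, $G$ and $N$ for general nonnegative blocks, factorizes $I-A_*(\theta)$, determines the convergence parameters of $R$ and $G$, and analyzes the powers of the possibly reducible matrix $R$. To pass from one set $\beta$ to a larger one, it uses a formula for the convergence parameter of a block tri-diagonal matrix. For finite blocks that formula is due to Kijima \cite{Kijima93} in the substochastic case and to Miyazawa \cite[Lemma 2.3]{Miyazawa15} in the nonnegative case. Ozawa's later paper \cite{Ozawa20}, which treats occupation measures in arbitrary directions, is built on the same apparatus.

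We start instead from the following observation. If $\bnu_n$ were exactly $e^{-\theta n}\bu$, then (\ref{eq:balance}) would give $\bu A_*(\theta)\le\bu$, and the convergence parameter of $A_*(\theta)$ would be at least one. Now the inequality ``$\le$'' in (\ref{eq:balance}) is preserved by shifting the level and by taking geometric means. The normalized geometric mean of many consecutive shifts becomes exactly geometric in the limit, and its rate can be chosen to be any subsequential decay rate of $\bnu$. Repeating this step for each coordinate in $\beta$ proves (\ref{eq:intro_bound}). The only tools are the arithmetic--geometric mean inequality and Fatou's lemma.

The averaging idea is known in other settings. It is a finite form of Roblin's argument \cite{Roblin05}, in which logarithms are averaged with an invariant mean. The closest use that we know is by Dougall and Sharp \cite[Corollary 5.5 and Proposition 5.6]{Dougall23}, who combine it with a Harnack bound and Jensen's inequality for random walks on amenable groups. The underlying log-convexity is that of Kingman \cite{Kingman61}, and making a positive solution exponential one coordinate at a time is familiar for periodic differential operators (see, e.g., \cite{Girardin21}). What we add is that the averaging works on a half-line with countably many phases while retaining a prescribed decay rate. Because of this, it replaces both the analysis of $R$ and the convergence parameter formula.

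Section \ref{sec:matrix} proves the averaging lemma and deduces that formula as a by-product. Section \ref{sec:QBD} describes the model and proves (\ref{eq:intro_bound}). Section \ref{sec:conclusion} comments on the scope of the argument.

\medskip
\textit{Notations.}
We write $\mathbb{Z}_+=\{0,1,2,\dots\}$. Vectors multiplying matrices are row vectors, $v(s)$ is the $s$-th element of $\bv$, and inequalities and limits are element-wise. For a nonnegative square matrix $M$ on a finite or countable index set, $[M]_{s,t}$ is its $(s,t)$-element and $\cp(M)=\sup\{z\ge0;\ \sum_{p\ge0}(zM)^p<\infty\}$ is its convergence parameter. A vector $\bv$ is called \textit{subinvariant} for $M$ if all its elements lie in $(0,\infty)$ and $\bv M\le\bv$.

%
%
\section{Block tri-diagonal matrices and their subinvariant vectors} \label{sec:matrix}

Let $\bv$ be subinvariant for $M$. Dropping nonnegative terms from $\bv M\le\bv$ shows that a restriction of $\bv$ is subinvariant for the corresponding principal submatrix of $M$. Also $\bv M^p\le\bv$, so that
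\begin{equation}
v(s)\,[M^p]_{s,t}\le v(t)\quad\mbox{for all $s,t$ and $p\ge0$.}
\label{eq:harnack}
\end{equation}
In particular, $[M^p]_{s,t}$ is bounded in $p$, and hence $\cp(M)\ge1$.

Let $A_{-1}$, $A_0$ and $A_1$ be nonnegative square matrices on a finite or countable set $S$, and define $A_*(\theta)$ by (\ref{eq:As}). We study the matrix
\begin{equation}
Q=\begin{pmatrix}
A_0 & A_1 & & & \\
A_{-1} & A_0 & A_1 & & \\
& A_{-1} & A_0 & A_1 & \\
& & \ddots & \ddots & \ddots
\end{pmatrix},
\label{eq:Q}
\end{equation}
whose indices are the pairs $(m,i)\in\mathbb{Z}_+\times S$ of a level and a phase.

\begin{lemma} \label{le:mean}
Assume that $Q$ is irreducible. Let $\bv$ be subinvariant for $Q$ and fix $o\in S$. Then the sequence $\xi_N=-N^{-1}\log v(N,o)$, $N\ge1$, is bounded, and for each of its limit points $\theta$, the matrix $A_*(\theta)$ has a subinvariant vector.
\end{lemma}

\begin{proof}
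Let $K$ be the set of subinvariant vectors $\bw$ for $Q$ with $w(0,o)=1$. Each index $s$ can be reached from $(0,o)$ and can reach $(0,o)$. By (\ref{eq:harnack}), there are therefore constants $c_s$ and $C_s$ such that
\begin{equation}
0<c_s\le w(s)\le C_s<\infty\quad\mbox{for all $\bw\in K$.}
\label{eq:bounds}
\end{equation}
The principal submatrix of $Q$ on the levels $n,n+1,\dots$ is again $Q$. Hence the normalized shifts
\[
v^{(n)}(m,i)=\frac{v(n+m,i)}{v(n,o)},\quad n\ge0,
\]
belong to $K$. So do their geometric means $g_N(s)=\prod_{n=0}^{N-1}v^{(n)}(s)^{1/N}$, because the arithmetic--geometric mean inequality gives, for every $t$,
\[
\sum_s\frac{g_N(s)}{g_N(t)}\,[Q]_{s,t}
\le\frac1N\sum_{n=0}^{N-1}\sum_s\frac{v^{(n)}(s)}{v^{(n)}(t)}\,[Q]_{s,t}\le1.
\]
The ratio of $\bg_N$ at two consecutive levels telescopes:
\begin{equation}
\frac{g_N(m+1,i)}{g_N(m,i)}
=\left(\frac{v(N+m,i)}{v(m,i)}\right)^{1/N}
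=e^{-\xi_N}\left(\frac{v^{(N)}(m,i)}{v(m,i)}\right)^{1/N}.
\label{eq:telescope}
\end{equation}
Fix $(m,i)$ and let $N\to\infty$. By (\ref{eq:bounds}), the last factor tends to $1$ and the left-hand side stays bounded away from $0$ and $\infty$. Thus $\{\xi_N\}$ is bounded.

Suppose $\xi_{N_r}\to\theta$, and put $\bw=\liminf_{r\to\infty}\bg_{N_r}$. By (\ref{eq:bounds}) and Fatou's lemma, $\bw\in K$. By (\ref{eq:telescope}), its level vectors $\bw_m=(w(m,i),i\in S)$ satisfy $\bw_{m+1}=e^{-\theta}\bw_m$. The inequality $\bw Q\le\bw$ at level one now reads
\[
\bw_1A_*(\theta)=\bw_2A_{-1}+\bw_1A_0+\bw_0A_1\le\bw_1,
\]
so $\bw_1$ is the required vector.
\end{proof}

This is all that Section \ref{sec:QBD} needs. Before going on, we note that it also yields the matrix result of \cite[Lemma 2.6]{Ozawa16}.

\begin{corollary} \label{co:cpQ}
If $Q$ is irreducible, then $\cp(Q)=\max_{\theta\in\mathbb{R}}\cp(A_*(\theta))$, and $\sum_{p\ge0}(zQ)^p$ is finite at $z=\cp(Q)$.
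\end{corollary}

\begin{proof}
We recall a standard fact (see \cite{Pruitt64} or \cite[Chapter 6]{Seneta06}): if $M$ is irreducible, then $\cp(M)<\infty$, and $zM$ has a subinvariant vector whenever $0<z\le\cp(M)$. Indeed, a positive diagonal element of a power of $M$ bounds $\cp(M)$. For the vector, divide a fixed row of $\sum_p(z'M)^p$ by its diagonal element and take the lower limit along a sequence $z'\uparrow z$. Fatou's lemma gives the inequality, and (\ref{eq:harnack}) makes all the elements positive and finite. The fact applies to $Q$ and to $A_*(\theta)$, which is irreducible because $Q$ is.

If $z>0$ and $\bu$ is subinvariant for $zA_*(\theta)$, then $\bv=(e^{-\theta m}\bu,\ m\in\mathbb{Z}_+)$ is subinvariant for $zQ$. Hence $\cp(A_*(\theta))\le\cp(Q)$ for every $\theta$, which settles the case $\cp(Q)=0$. If $z=\cp(Q)>0$, Lemma \ref{le:mean} applied to $zQ$ provides such a pair $\theta$, $\bu$, so equality is attained.

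For this pair, the nonnegative vector $\bh=\bv-z\bv Q$ is at least $ze^\theta\bu A_1$ at level zero. It is nonzero, since irreducibility forces $A_1$ to be nonzero. Telescoping gives $\bh\sum_p(zQ)^p\le\bv$. Thus one row of the series is finite, and by irreducibility every row is.
\end{proof}

\begin{remark}
Lemma 2.6 of \cite{Ozawa16} also assumes that each row and column of $A_*(0)$ has finitely many positive elements. Corollary \ref{co:cpQ} shows that this condition can be dropped.
\end{remark}

%
%
\section{Multi-dimensional QBD process} \label{sec:QBD}

Let $D=\{1,\dots,d\}$. For $\beta\subset D$, write $\beta^C=D\setminus\beta$ and $\btheta(\beta)=(\theta(k),k\in\beta)$.

\subsection{Model description}

A $d$-dimensional QBD process is a Markov chain on $\mathbb{Z}_+^d\times S_0$, with $S_0$ finite, whose transition matrix $P=(P_{\bx,\bx'};\ \bx,\bx'\in\mathbb{Z}_+^d)$ has two properties. The block $P_{\bx,\bx'}$ vanishes unless $\bx'-\bx\in\{-1,0,1\}^d$, and it depends only on $\bx'-\bx$ and on which coordinates of $\bx$ and of $\bx'$ are zero.

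\begin{assumption} \label{as:stable}
The chain is irreducible and positive recurrent.
\end{assumption}

Its stationary distribution $\bnu=(\nu_{\bx,j})$ is then positive, and hence subinvariant for $P$.

For $\beta\subset D$, let $P_*^\beta(\btheta(\beta))$ be the matrix on $\mathbb{Z}_+^{\beta^C}\times S_0$ whose $(\by,\by')$-block is
\[
\sum_{\bl\in\{-1,0,1\}^\beta}e^{\langle\bl,\btheta(\beta)\rangle}P_{(\btwo,\by),(\btwo+\bl,\by')}.
\]
Here $(\btwo,\by)$ is the point whose coordinates in $\beta$ equal $2$ and whose other coordinates are given by $\by$. In particular, $P_*^\emptyset=P$. Put
\[
\bar\Gamma^\beta=\{\btheta\in\mathbb{R}^d;\ \cp(P_*^\beta(\btheta(\beta)))\ge1\}.
\]

For $k\in\beta^C$, take $y(k)$ as the level, and let $Q^{\beta,k}(\btheta(\beta))$ be the principal submatrix of $P_*^\beta(\btheta(\beta))$ on the levels $1,2,\dots$. By the two properties of $P$, it has the form (\ref{eq:Q}) once its levels are renumbered from zero. Denote its blocks by $A_l^{\beta,k}(\btheta(\beta))$, $l=-1,0,1$. Reading them off at $y(k)=2$, we get
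\begin{equation}
\sum_{l=-1}^{1}e^{l\theta(k)}A_l^{\beta,k}(\btheta(\beta))
=P_*^{\beta\cup\{k\}}(\btheta(\beta\cup\{k\})).
\label{eq:recursion}
\end{equation}

\begin{assumption} \label{as:irreducible}
For every proper subset $\beta$ of $D$ and every $k\in\beta^C$, the matrix $Q^{\beta,k}(\bzero)$ is irreducible.
\end{assumption}

The positions of the positive elements of $Q^{\beta,k}(\btheta(\beta))$ do not depend on $\btheta$, so this matrix is then irreducible for every $\btheta$. Our assumptions are exactly those of \cite[Theorem 3.1]{Ozawa16}: Assumption \ref{as:stable} is Assumption 3.1 there, and the cases $\beta=\emptyset$ and $\beta\ne\emptyset$ of Assumption \ref{as:irreducible} are Assumptions 3.2 and 3.3 there.

\subsection{Lower bounds in the coordinate directions}

\begin{theorem} \label{th:main}
Let Assumptions \ref{as:stable} and \ref{as:irreducible} hold, and let $k\in D$, $\alpha\subset D\setminus\{k\}$, $\by\in\mathbb{Z}_+^{D\setminus\{k\}}$ and $j\in S_0$. The sequence $-n^{-1}\log\nu_{(x(k)=n,\by),j}$, $n\ge1$, is bounded, and each of its limit points is the $k$-th coordinate of a point of $\bar\Gamma^{\{k\}\cup\alpha}$. In particular,
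\begin{equation}
\liminf_{n\to\infty}\frac1n\log\nu_{(x(k)=n,\by),j}
\ge-\sup\bigl\{\theta(k);\ \btheta\in\bar\Gamma^{\{k\}\cup\alpha}\bigr\}.
\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
The restriction of $\bnu$ to $x(k)\ge1$ is subinvariant for $Q^{\emptyset,k}$. Apply Lemma \ref{le:mean} to it with $o=(\by,j)$. Renumbering the levels by one affects neither boundedness nor limit points, so the sequence in the theorem is bounded. Let $\theta(k)$ be any of its limit points. By the lemma and (\ref{eq:recursion}), $P_*^{\{k\}}(\theta(k))$ has a subinvariant vector.

Suppose that $\btheta(\beta)$ has been chosen so that $P_*^\beta(\btheta(\beta))$ has a subinvariant vector, and let $k'\in\beta^C$. The restriction of that vector to $y(k')\ge1$ is subinvariant for $Q^{\beta,k'}(\btheta(\beta))$. By the lemma and (\ref{eq:recursion}), there is a real number $\theta(k')$ for which $P_*^{\beta\cup\{k'\}}(\btheta(\beta\cup\{k'\}))$ has a subinvariant vector.

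Starting from $\beta=\{k\}$, add the elements of $\alpha$ one at a time in this way, and set the unused coordinates of $\btheta$ to zero. A matrix with a subinvariant vector has convergence parameter at least one, so $\btheta\in\bar\Gamma^{\{k\}\cup\alpha}$. Choosing the largest limit point as $\theta(k)$ gives (\ref{eq:main}).
\end{proof}

\begin{remark}
In \cite{Ozawa16}, the right-hand side of (\ref{eq:main}) is written with a maximum. The two bounds are identical whenever the maximum exists, but the assumptions do not guarantee that it does. For example, take $d=2$ and a single phase. Let each of the steps $\pm(1,-1)$ have probability $1/4$ when it stays in $\mathbb{Z}_+^2$. On each axis, add unit steps toward and away from the origin with probabilities $1/4$ and $1/8$, and let the chain stay put otherwise. This chain is reversible with $\nu_{\bx}$ proportional to $2^{-x(1)-x(2)}$, and both assumptions hold. However, $P_*^D(\btheta)=\frac12+\frac12\cosh(\theta(1)-\theta(2))$, so $\bar\Gamma^D$ is the whole line $\theta(1)=\theta(2)$.
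\end{remark}

%
%
\section{Concluding remark} \label{sec:conclusion}

The proof of Theorem \ref{th:main} uses stationarity only through the fact that $\bnu$ is subinvariant, and it never uses the finiteness of $S_0$. Under Assumption \ref{as:irreducible}, the theorem therefore holds for every subinvariant vector of $P$, with $S_0$ finite or countable. For given $k$ and $\alpha$, irreducibility is needed only for the $|\alpha|+1$ truncated matrices met in the proof. The argument does not identify the exact decay rate, and we make no claim about the formula conjectured for it in \cite[Conjecture 4.1]{Ozawa16}.

\end{document}
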